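# On the Capacity of Spiking Neural Networks with Self-connections: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The leak, the reset and the self-connections of a spiking neural network (SNN) are believed to govern how well it generalizes, but their effect on sample complexity has not been determined. This work determines, up to logarithmic factors, the largest VC dimension of discrete-time leaky integrate-and-fire networks with arbitrary recurrent connections. For size $P$, horizon $T$, membrane time $\tau$ and reset by subtraction, it is

$$\widetilde\Theta\Big(P\cdot\min\big\{T,\;P^{3/4}\sqrt T,\;P\tau\big\}\Big).$$

The lower bound holds for every prescribed membrane time, and the upper bound holds even when each neuron learns its own threshold and its own membrane time up to $\tau$. The capacity of a fixed-size network thus grows like $\sqrt T$ until it saturates at $\tau$, whereas that of a ReLU recurrent network grows like $T$. We also settle the other regimes: (1) perfect integrators have capacity $\widetilde\Theta(P\min\{T,P\})$, so that removing a very small leak lowers the capacity; (2) expanding neurons have capacity $\widetilde\Theta(PT)$; (3) reset to a fixed voltage gives $\widetilde\Theta(P\min\{T,P\})$ whatever the leak. The upper bounds come from a general reduction of sample complexity to counting the spike rasters of one fixed network.

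## 1 Introduction

An SNN is specified by more than its weights. Each neuron integrates its input with some leak, fires at some threshold and is then reset by some rule. Zhang et al. [20] call these choices *intrinsic structures*. They observe that the membrane time separates dissipative, conservative and energy-diffuse dynamics, and they argue for self-connections and for structures that adapt to the data. Their generalization bound, however, concerns feed-forward stochastic networks, and they point out that their dynamical analysis of self-connections does not yet inform generalization.

This leaves a basic question: how many samples does an SNN with self-connections need, and how does the answer depend on the intrinsic structures? Unrolling a network of size $P$ over $T$ steps bounds its VC dimension by $\widetilde O(PT)$, and this order is attained by recurrent networks with piecewise polynomial activations [11]. Recurrent threshold networks avoid the factor $T$ because they have finitely many states [11]. That argument is unavailable for SNNs, since one membrane potential can store $T$ bits.

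We answer the question up to logarithmic factors in all parameters. Table 1 lists the results, where $\beta$ is the leak factor and $\tau=1/(1-\beta)$.

**Table 1.** Largest VC dimension, with polylogarithmic factors in $PT$ omitted.

| Reset | Leak | VC dimension | At fixed size |
|---|---|---|---|
| soft | $\beta<1$, or learnable in $[0,\beta]$ | $P\min\{T,\,P^{3/4}\sqrt T,\,P\tau\}$ | $\min\{\sqrt T,\tau\}$ |
| soft | $\beta=1$ | $P\min\{T,P\}$ | $1$ |
| soft | fixed $\beta>1$ | $PT$ | $T$ |
| soft | learnable in $[0,1]$ | $P\min\{T,\,P^{3/4}\sqrt T\}$ | $\sqrt T$ |
| hard | any, fixed or learnable | $P\min\{T,P\}$ | $1$ |

The square root has a simple origin. A leaky neuron cannot amplify what it stores. To read a stored bit, the network must first cancel the more significant bits by sending spikes, and spike patterns of length $\ell$ reach only about $\ell$ different orders of magnitude. Reading $m$ bits therefore takes about $m^2$ steps.

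The work makes three contributions.

- **Capacity of the intrinsic structures.** Theorems 1 and 2 establish Table 1. They give a generalization bound that needs no norm constraint and is optimal up to logarithms.
- **From dynamics to generalization.**
  - A fixed non-expanding network has only $\exp\widetilde O(\sqrt T)$ spike rasters, whatever its weights and input (Theorem 3).
  - Such counts for fixed parameters control the VC dimension over all parameters (Theorem 4).
- **Matching constructions.** Explicit self-connection architectures attain the bounds for every value of the leak (Theorem 5).

Section 2 fixes notation and Section 3 states the model and the main theorems. Sections 4 and 5 present the upper and lower bounds, and Section 6 concludes. The appendices contain complete proofs.

## 2 Notations

We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. Throughout,

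$$L=\log(2PT),$$

and $\widetilde O,\widetilde\Theta$ hide powers of $L$. A *window* is an interval of integer times. A finite sequence of positive numbers is *halving* if each term is at most half of the preceding one.

## 3 Spiking Dynamics and Capacity of Intrinsic Structures

**Integration Operation.** An architecture consists of $N$ neurons, some input channels, and synapses, each leading from a neuron or a channel to a neuron. Loops and cycles are allowed. Its *size* is the number of neurons plus the number of synapses. On an input $\mathbf I(1),\dots,\mathbf I(T)$ with real entries, it evolves by

$$u_i(t)=\beta_i\bar u_i(t-1)+\sum_j \mathbf V_{ij}s_j(t-1)+\sum_k\mathbf W_{ik}\mathbf I_k(t)+b_i,\tag{1}$$

with $s_j(0)=0$. Absent synapses have weight zero. The unit-step Euler scheme for membrane time $\tau$ has $\beta=1-1/\tau$. Hence $\beta<1$, $\beta=1$ and $\beta>1$ are the three regimes of [20].

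**Firing-Reset Mechanism.** Neuron $i$ emits $s_i(t)=\mathbb 1[u_i(t)\ge\theta_i]$ and is then reset by one of two rules:

$$\text{soft: }\ \bar u_i(t)=u_i(t)-\theta_is_i(t),\qquad \text{hard: }\ \bar u_i(t)=(1-s_i(t))\,u_i(t)+s_i(t)\,u_{\mathrm{reset},i}.\tag{2}$$

**Capacity.** The parameter vector $\omega_i$ of neuron $i$ consists of its incoming weights and $b_i,\theta_i,\beta_i,u_{\mathrm{reset},i},\bar u_i(0)$. Let $p_i$ be its dimension, and let $d_i$ count the neurons that are equal to $i$ or presynaptic to $i$. At size at most $P$ we have $\sum_i p_i\le5P$ and $\sum_i d_i\le P$.

The array $(s_i(t))$ is the *raster*, and the predicted label is $s_1(T)$. Let $\mathrm{VC}_{\rm soft}(\mathcal B)$ and $\mathrm{VC}_{\rm hard}(\mathcal B)$ be the largest VC dimension of an architecture of size at most $P$ at horizon $T$, when each leak ranges over $\mathcal B$ and all other parameters range over $\mathbb R$. The choice $\mathcal B=\{\beta\}$ describes one pre-fixed leak shared by all neurons.

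**Earlier Studies.** Zador and Pearlmutter [19] studied the VC dimension of a single integrate-and-fire neuron, and Maass and Schmitt [13] that of spiking neurons with programmable delays. Neuman et al. [14] bounded covering numbers of feed-forward SNNs with temporal coding. The Rademacher bounds in [20, 21] concern layered networks with bounded weights. The closest work is that of Koiran and Sontag [11]. For recurrent threshold networks, which are the case $\beta=0$ of Eq. (1), they proved the upper bound $\widetilde O(P\min\{T,P\})$. We know of no earlier VC bound sublinear in $T$ for recurrent SNNs with $\beta>0$.

### 3.1 Capacity under the Soft Reset

**Theorem 1.** *The following hold for all $P,T\ge C$.*

*(i) Let $0\le\beta<1$, $\tau=1/(1-\beta)$ and $\Phi=\min\{T,P^{3/4}\sqrt T,P\tau\}$. Then*

$$cP\Phi/L^{9}\le \mathrm{VC}_{\rm soft}(\{\beta\})\le \mathrm{VC}_{\rm soft}([0,\beta])\le CP\Phi L^4 .$$

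*(ii) $cP\min\{T,P\}\le \mathrm{VC}_{\rm soft}(\{1\})\le CP\min\{T,P\}L^4$.*

*(iii) If $\beta>1$, then $c\min\{1,\log\beta\}\,PT\le \mathrm{VC}_{\rm soft}(\{\beta\})\le CPTL$.*

*(iv) $\mathrm{VC}_{\rm soft}([0,1])$ satisfies the two bounds of (i) with $\tau=\infty$.*

Theorem 1 shows that the change of dynamics at $\beta=1$ is also a change in sample complexity. Fix a sufficiently large size. The capacity is about $\sqrt T$ for all $\beta$ just below $1$, polylogarithmic at $\beta=1$, and about $T$ for fixed $\beta>1$. The theorem also shows that learning the leaks costs at most a polylogarithmic factor over fixing them all at the largest allowed value $\beta<1$.

Standard VC theory [1] turns this into a generalization bound. Let $E$ and $\widehat E$ be the expected and empirical 0–1 errors on $n$ independent samples. With probability at least $1-\delta$, every network $f$ on a given architecture in case (i) satisfies

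$$E(f)\le\widehat E(f)+C\sqrt{\frac{P\Phi L^4+\ln(2/\delta)}{n}} .$$

Conversely, for some architecture every learner needs $cP\Phi/(L^9\epsilon^2)$ samples in the worst case to reach a small excess error $\epsilon$.

### 3.2 Capacity under the Hard Reset

**Theorem 2.** *For all $P,T\ge C$ and $\beta\ge0$,*

$$cP\min\{T,P\}\le \mathrm{VC}_{\rm hard}(\{\beta\})\le \mathrm{VC}_{\rm hard}([0,\infty))\le CP\min\{T,P\}L^2 .$$

*Moreover, an architecture with $N$ neurons has VC dimension at most $CPNL^2$.*

Theorem 2 shows that the hard reset, which is the rule used in [20], removes the influence of the leak up to logarithms. This is so even though a silent neuron may hold an analog value for the whole run. Appendix D derives Theorems 1 and 2 from the results of the next two sections.

## 4 Upper Bounds by Counting Spike Rasters

In this section $T$ is a power of two. This loses nothing, because inputs can be padded and we count entire rasters. For the same reason, the upper bounds hold for any fixed decoder of the raster.

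### 4.1 Spike Rasters of a Fixed Network

Fix the parameters, an input and a window $J$. A *block* $S\in\{0,1\}^{N\times J}$ is *realizable* if the network produces it on $J$ from some vector of potentials at the first time of $J$. A *rule* predicts one bit at each time $t\in J$ as a function of the columns of $S$ before $t$.

We call nondecreasing functions $g_1,\dots,g_N$ *advice bounds* if they have the following property. For all allowed parameters, every input, every window whose length $k\le T$ is a power of two, and every $i$, there is a set of at most $2^{g_i(k)}$ rules such that row $i$ of each realizable block is predicted without error by one of them.

One rule for each row determines the block, by induction on time. Hence there are at most $2^{G(k)}$ realizable blocks, where $G(k)=\sum_ig_i(k)$.

**Theorem 3.** *The following are advice bounds:*

- *(a) $g_i(k)=CL^2\sqrt{d_ik}$, for the soft reset with leaks in $[0,1]$;*
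- *(b) $g_i(k)=CL^3d_i\tau$, for the soft reset with leaks in $[0,1-1/\tau]\cup\{1\}$, where $\tau\ge1$;*
- *(c) $g_i(k)=\log(k+1)$, for the hard reset with arbitrary leaks.*

Theorem 3 shows that a non-expanding network reveals information about its state at a vanishing rate. The proof follows the interval of potentials that are consistent with the spikes seen so far. A window is cheap to describe unless the length of this interval passes a magnitude that some short spike pattern can produce, and there are few such magnitudes. Appendix A gives the details.

### 4.2 From Fixed Parameters to All Parameters

Let $\Pi(n)$ be the largest number of $n$-tuples of rasters that an architecture produces on $n$ inputs as its parameters vary.

**Theorem 4.** *Let $\Lambda=\log(2nPT)$. Every architecture of size at most $P$ satisfies*

$$\log\Pi(n)\le CPT\Lambda.\tag{3}$$

*If $g_1,\dots,g_N$ are advice bounds, then*

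$$\log\Pi(n)\le CP\Lambda\,\big(G(T)+\Lambda\big),\tag{4}$$

*and for every power of two $k\le T$,*

$$\log\Pi(n)\le CP\Lambda\, G(k)+CP\Lambda^2\Big(\frac Tk\max_ig_i(k)+\Lambda\Big).\tag{5}$$

Eq. (4) shows that capacity is at most the number of parameters times the information that one fixed network can reveal. Its proof partitions the parameter space according to which blocks are realizable, doubling the window length $\log T$ times.

Eq. (5) is needed for the exponent $3/4$. It stops the doubling at length $k$ and then describes the $n$ rasters in random order. Each neuron is predicted by parameters fitted to the earlier rasters, and needs advice on only about $p_i$ of them. The proof is in Appendix B.

### 4.3 Discussions about the Upper Bounds

For a single soft-reset neuron with a prescribed current, the number of spike trains is only quadratic in time. Nguyen et al. [15] proved this as a static input varies, and Yang [18] as the initial potential varies. The latter paper also contains the first-spike observation behind Theorem 3(c). With self-connections the current reacts to the spikes, and Theorems 4 and 5 together show that the growth $\sqrt k$ in Theorem 3(a) cannot be reduced beyond logarithms.

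Cessac [5] showed that autonomous hard-reset networks are generically eventually periodic in their spikes. Theorem 3 needs no genericity and allows arbitrary inputs and unequal leaks. It does not follow from contraction alone, since piecewise affine contractions can have positive entropy [12].

Several tools are borrowed. Lemma 1 is a form of a lemma of Goemans, reported by Radzik [16]. Successive refinement of the parameter space by signs of polynomials comes from [3, 7]. Doubling is the device behind Gusfield's bound for parametric shortest paths [8] and its multi-parameter versions, such as [2]. The random-order step is an $\epsilon$-net argument [9], applied to observed intermediate outputs as in chain-of-thought learning [10].

## 5 Lower Bounds by Self-connection Architectures

### 5.1 Reading Bits from a Leaky Neuron

**Theorem 5.** *Let $P,T\ge C$. In each case below, there is an architecture of size at most $P$, with all leaks equal to $\beta$ and all thresholds equal to $1$, that shatters at least $cPm$ inputs by varying only its input weights:*

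- *(a) $m=\min\{T,P\}$, for either reset and $\beta\ge0$;*
- *(b) $m=T\min\{1,\log\beta\}$, for the soft reset and $\beta>1$;*
- *(c) $m=\min\{T,\sqrt{PT},P\tau\}/L^3$, for the soft reset and $1/2\le\beta<1$;*
- *(d) $m=\min\{T,P^{3/4}\sqrt T,P\tau\}/L^9$, for the soft reset and $1/2\le\beta<1$.*

*Here $\tau=1/(1-\beta)$. In (a)–(c) the inputs are binary spike trains.*

Theorem 5 shows that the upper bounds are attained, and that spike inputs suffice for the dependence on $T$ and $\tau$. As in the bit-extraction method [3, 11], each input weight stores $m$ labels. Parts (a) and (b) are elementary instances of that method, included to complete Table 1.

For (c), the network loads a weight into one neuron, reads the sign of the potential, cancels the leading term with a spike pattern, and repeats. The patterns needed exist for every $\beta$, by theorems of Dobrowolski [6] and of Breuillard and Varjú [4].

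For (d), the network reads only a short block of bits at a time, which is faster. It keeps the blocks already read in a delay line of leaky neurons. It then reloads the weight at a larger amplitude and subtracts the stored blocks. Appendix C contains the constructions.

### 5.2 Discussions about the Lower Bounds

The bounds are worst-case statements over architectures and real parameters. Like other bit-extraction constructions, ours use weights of high precision, and they do not describe which networks gradient training finds.

Part (d) uses real-valued input currents. For binary inputs, a gap of at most $P^{1/4}$, up to logarithms, remains between part (c) and Theorem 1. Finally, our self-connections transmit spikes. Direct coupling of subthreshold potentials and stochastic firing, both also considered in [20], are not covered.

## 6 Conclusions

We determined, up to logarithmic factors, the worst-case sample complexity of SNNs with self-connections as a function of their size, horizon, leak and reset. Under the soft reset, the dissipative, conservative and expanding regimes have three different capacities. In the dissipative regime the capacity follows a square-root law in time that saturates at the membrane time. Under the hard reset, the capacity of a fixed-size network is polylogarithmic in time for every leak. In both cases the upper bound is obtained from the number of spike rasters of a fixed network, which links the dynamics of the intrinsic structures to generalization.

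# Appendix

## A Full Proof for Theorem 3

Given a block $S$ on $J$, the *forced potential* of neuron $i$ is the solution of Eqs. (1)–(2) from a chosen starting value, with all spikes replaced by the entries of $S$. It *agrees* with $S$ at time $t$ if $S_i(t)=\mathbb 1[u_i(t)\ge\theta_i]$. By induction on time, $S$ is realizable if and only if each neuron has a starting value whose forced potential agrees with $S$ throughout $J$.

**Lemma 1.** *Fix $a\in\mathbb R^D$ and an integer $H\ge1$. A halving sequence of numbers $\langle y,a\rangle$ with $y\in\{-H,\dots,H\}^D$ has length $O(D\log(2DH))$.*

*Proof.* The $2^q$ subset sums of a halving sequence of length $q$ are distinct. So are the subset sums of the corresponding vectors $y$. Hence $2^q\le(2qH+1)^D$. □

Now fix a soft-reset neuron $i$ with $0<\beta\le1$, and drop its index from the notation. Its forced potential satisfies

$$u(t+1)=\beta u(t)+\langle v,S(t)\rangle+x(t+1),$$

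where $x$ depends only on the input and the bias. The vector $v$ is row $i$ of $\mathbf V$ with $\beta\theta$ subtracted in position $i$, so it has at most $d$ nonzero entries. Let $\mathcal D_\ell$ be the set of positive numbers of the form

$$\sum_{h=0}^{\ell-1}\beta^h\langle v,y_h\rangle,\qquad y_h\in\{0,\pm1\}^N .$$

By Lemma 1, for $\ell\le2T$ a halving sequence in $\mathcal D_\ell$ has length $O(d\ell L)$. If $\beta=1$, its length is $O(dL)$.

Fix a realizable block $S$ on a window $J$ of length $k$. For $t\in J$ and for $t=\max J+1$, let $Z_t$ be the set of values at time $t$ of the forced potentials that agree with $S$ at all earlier times of $J$. (The input is extended by zero if necessary.) The set $Z_t$ depends only on the columns before $t$. It is a nonempty intersection of finitely many half-lines of the forms $[a,\infty)$ and $(-\infty,a)$. Its length $\lambda_t$ lies in $(0,\infty]$ and satisfies $\lambda_{t+1}\le\beta\lambda_t$.

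Call a dyadic subwindow $[t,t+\ell)$ of $J$ *bad* if

$$\lambda_{t+\ell}<\infty,\qquad \lambda_{t+\ell}\le\lambda_t/2,\qquad \mathcal D_\ell\cap[\lambda_{t+\ell},\lambda_t]\ne\emptyset,$$

and *good* otherwise.

**Lemma 2.** *There are $O(\sqrt{dkL})$ bad windows. If $\beta\le1-1/\tau$ or $\beta=1$, there are $O(d\tau L^2)$.*

*Proof.* Suppose there are $q$ bad windows of length $\ell$. Choose witnesses $\delta_1,\dots,\delta_q\in\mathcal D_\ell$ for the third condition, in time order. The length $\lambda$ is nonincreasing, and across the $(a+1)$-th bad window it is multiplied by at most $\min\{1/2,\beta^\ell\}$. Therefore

$$\delta_{a+2}\le\min\{1/2,\beta^\ell\}\,\delta_a .$$

The odd-numbered witnesses form a halving sequence, so $q\le\min\{k/\ell,\,Cd\ell L\}$. Summing over $\ell=1,2,4,\dots,k$ gives the first claim.

For the second claim it suffices to show $q=O(d\tau L)$. This is already known if $\beta=1$ or if $\ell<h:=\lceil\tau\rceil$. Otherwise $\beta^h\le1/2$. Consider the numbers $\beta^{jh}\delta_a$ with $a$ odd and $0\le j<\lfloor\ell/h\rfloor$, ordered by $a$ and then by $j$. They form a halving sequence in $\mathcal D_{2\ell}$. Hence $\lceil q/2\rceil\lfloor\ell/h\rfloor=O(d\ell L)$, and $q=O(d\tau L)$. □

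**Lemma 3.** *For each dyadic window $Q=[t,t+\ell)$ there is a list of $\ell+4$ rules, independent of $S$, one of which predicts row $i$ correctly on $Q$ whenever $Q$ is good.*

*Proof.* For $0\le j<\ell$, let $C_j$ be the finite set of $z\in Z_t$ from which some choice of the columns at times $t,\dots,t+j-1$ forces $u(t+j)=\theta$. Consider the following $\ell+2$ points: the midpoint of $Z_t$, the left endpoint of $Z_t$, and $\max C_0,\dots,\max C_{\ell-1}$. They depend only on the columns before $t$.

Each point gives a rule: start the forced potential there at time $t$, and predict a spike whenever it is at least $\theta$. If the point is undefined, predict $0$. Add the two constant rules.

Let $Y\subseteq Z_t$ be the set of values from which the forced potential agrees with $S$ on $Q$. It is an interval of length $\beta^{-\ell}\lambda_{t+\ell}$. A good window falls into one of three cases.

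1. If $\lambda_{t+\ell}=\infty$, then $Y$ is unbounded. A spike bounds $Y$ from below and a non-spike bounds it from above, so row $i$ is constant on $Q$.
2. If $\lambda_t/2<\lambda_{t+\ell}<\infty$, then $Y$ contains the midpoint of $Z_t$.
3. Otherwise $Y=[y,\,y+\beta^{-\ell}\lambda_{t+\ell})$ and $\mathcal D_\ell$ misses $[\lambda_{t+\ell},\lambda_t]$. Either $y$ is the left endpoint of $Z_t$, or $y\in C_j$ for some $j$. In the latter case, $\beta^j(\max C_j-y)$ belongs to $\mathcal D_\ell\cup\{0\}$, because the input terms cancel. It is at most $\lambda_t$, and hence less than $\lambda_{t+\ell}$. Since $\beta^{-j}\le\beta^{-\ell}$, we get $\max C_j\in Y$.

In every case some listed rule is correct on $Q$. □

**Finishing the proof of Theorem 3.** Starting from $J$, repeatedly bisect every bad window of length greater than one. Let $M$ be the bound from Lemma 2. The process partitions $J$ into at most $M+1$ pieces, each good or of length one. On every piece, a rule from Lemma 3 is correct, since a constant rule handles length one.

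The lengths of the pieces and the indices of these rules together specify a rule on $J$. There are at most $2(k(k+4))^{M+1}$ such specifications. This proves (a) and (b) for $\beta>0$.

If $\beta=0$, it suffices to specify the first bit of the row. Under the hard reset, it suffices to specify the first spike time of the neuron, or that there is none. After that spike, the forced potential no longer depends on its starting value. This proves (c). □

## B Full Proof for Theorem 4

We use Warren's theorem [17] in the following form, which is implied by the version in [7]: $K\ge1$ real polynomials of degree at most $D\ge1$ in $p$ variables have at most $(8eDK)^p$ sign vectors in $\{-,0,+\}^K$.

Fix $n$ inputs. The *table of level $\ell$* of a parameter vector lists the realizable blocks for each input and each dyadic window of length $\ell$ in $[T]$.

**Lemma 4.** *The logarithm of the number of tables of level $k$ is $O(P\Lambda(G(k)+\Lambda))$.*

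*Proof.* There is one table of level 1, since every single column is realizable. Fix a table of level $\ell<k$. Both halves of a realizable block are realizable. So for each input and each dyadic window of length $2\ell$, the table leaves at most $2^{2G(k)}$ candidate blocks.

For a candidate block and a neuron $i$, the forced potential from $z$ has the form $A_tz+B_t$, where $A_t,B_t$ are polynomials in $\omega_i$ of degree at most $T$. Agreement with the block is a system of linear inequalities in the single variable $z$. Its solvability is determined by the signs of

$$A_t,\qquad B_t-\theta_i,\qquad A_t(B_{t'}-\theta_i)-A_{t'}(B_t-\theta_i),$$

for $t,t'$ in the window. Indeed, these signs decide the inequalities with $A_t=0$, and give the directions and the order of the endpoints of all the others.

The table of level $2\ell$ is therefore determined by the signs of at most $3nNT^3\,2^{2G(k)}$ polynomials, of degree at most $2T$, in at most $5P$ variables. By Warren's theorem, each table has at most $2^{CP(G(k)+\Lambda)}$ successors. There are $\log k\le\Lambda$ doublings. □

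**Lemma 5.** *Let $\mathcal S$ be the set of tuples of rasters produced by the parameters that have a given table of level $k$. Put $\bar g=(T/k)\max_ig_i(k)$. Then $\log|\mathcal S|=O(P\Lambda^2(\bar g+\Lambda))$.*

*Proof.* Fix one parameter vector $\omega^*$ with this table. Each dyadic block of length $k$ in a raster occurring in $\mathcal S$ is realizable for $\omega^*$. Concatenate the rules for $\omega^*$ over the $T/k$ windows. For each neuron $i$ and input $a$, this gives a set $\mathcal E_{i,a}$ of at most $2^{\bar g}$ rules. For every tuple in $\mathcal S$, one of them predicts row $i$ of its $a$-th raster.

Say that $\omega_i'\in\mathbb R^{p_i}$ *fits* an input and a raster if its forced potential, started from its own initial condition, agrees with the raster throughout $[T]$. Fix a choice function that assigns to $i$ and to a list of input–raster pairs a vector fitting all of them, whenever one exists.

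Fix a tuple in $\mathcal S$ and order the inputs uniformly at random. At position $j$, let $\hat\omega_i$ be the vector chosen for the first $j-1$ pairs. It exists because the true parameters fit. Call $(i,j)$ a *miss* if $\hat\omega_i$ does not fit the $j$-th pair.

The set of pairs that a vector $\omega_i'$ fails to fit is determined by the signs of $nT$ polynomials of degree at most $2T$. So there are at most $K_i$ such failure sets, where $\ln K_i=O(p_i\Lambda)$. The failure set $F$ of $\hat\omega_i$ avoids the first $j-1$ positions. For $j\ge2$, a union bound gives

$$\Pr(|F|\ge x)\le K_ie^{-x(j-1)/n},\qquad\text{and hence}\qquad \mathbb E|F|\le\frac{n(1+\ln K_i)}{j-1}.$$

Given the first $j-1$ inputs, the next is uniform among the remaining $n-j+1$. The expected number of misses of neuron $i$ is therefore at most

$$1+(1+\ln K_i)\sum_{j=2}^n\frac{n}{(j-1)(n-j+1)}=O(p_i\Lambda^2).$$

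Summing over $i$, the expected total is at most $\mu=CP\Lambda^2$. By Markov's inequality and averaging over $\mathcal S$, there is one order in which at least half of the tuples have at most $2\mu$ misses.

Fix this order. Describe such a tuple by its misses, together with a correct rule from the appropriate $\mathcal E_{i,a}$ for each miss. The description determines the tuple. To see this, reconstruct the rasters in order. The earlier rasters determine all $\hat\omega_i$. The next raster is then obtained column by column, using the given rule for each neuron that misses and the forced potential of $\hat\omega_i$ for each other neuron. Thus $|\mathcal S|\le2(1+Nn2^{\bar g})^{2\mu}$. □

**Finishing the proof of Theorem 4.** Given all rasters before time $t$, the spikes at time $t$ are determined by the signs of $nN$ polynomials of degree at most $2T$. Applying Warren's theorem $T$ times gives Eq. (3).

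A table of level $T$ leaves at most $2^{G(T)}$ candidate rasters for each input. Whether a candidate is the actual raster is determined by the signs of $NT$ polynomials of degree at most $2T$. Lemma 4 and one more application of Warren's theorem give Eq. (4). Lemmas 4 and 5 give Eq. (5). □

## C Full Proof for Theorem 5

### C.1 Circuits and Readers

A *circuit* is a network of units driven by currents $x(t)=\sum_jV_js_j(t-1)+\sum_kW_k\mathbf I_k(t)$. There are two kinds of units.

- A *gate* fires when $x(t)\ge0$.
- An *integrator* fires when $\sum_{t'\le t}\beta^{t-t'}x(t')\ge0$.

For $\beta>0$, the *charge* of an integrator is $\sum_{t'\le t}\beta^{-t'}x(t')$. It has the same sign as the sum above and does not decay. A *clock* is a channel that carries the same signal in all the inputs we shatter. A constant clock supplies biases.

**Lemma 6.** *A circuit is simulated, step for step and at a constant factor in size, by a soft-reset network with leaks $\beta$ and thresholds $1$. For finitely many inputs and weight settings, a circuit of gates is also simulated under the hard reset. The added channels are binary if the original ones are.*

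*Proof.* Take a soft-reset neuron with $\bar u(0)=1$, bias $1-\beta$, and an added self-connection of weight $\beta$. Then $u(t)-1=\sum_{t'\le t}\beta^{t-t'}x(t')$, so it is an integrator.

A gate is an integrator with current $x(t)-\beta x(t-1)$, where $x(0)=0$. Delayed inputs are supplied on extra channels. Delayed spikes are supplied by relay neurons with zero bias, zero initial potential and one synapse of weight $1$. Such a neuron repeats each incoming spike and returns to potential $0$.

For the hard reset, take reset voltages and initial potentials $0$ and biases $1$. Use an odd and an even copy of each gate, each receiving spikes from copies of the other parity. A binary clock with a sufficiently large weight makes the odd copies fire at even times and the even copies fire at odd times. At times of its own parity, each copy starts from potential $0$ and computes its gate. □

A *latch* for a unit $s$ is the gate

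$$y(t)=\mathbb 1\big[\,2y(t-1)+s(t-1)+c_{\rm set}(t)-3c_{\rm clear}(t)\ge2\,\big].$$

It *samples* $s$ at time $t$ if $c_{\rm clear}$ pulses at $t$ and $c_{\rm set}$ pulses at $t+1$. If its next sample is at time $t'\ge t+2$, it outputs $s(t)$ at times $t+1,\dots,t'-1$.

An *$m$-bit reader* is a circuit with fixed signals on all channels and one distinguished *data synapse*, which has a channel of its own. We require that, as the data weight alone varies, some unit shows all $2^m$ spike patterns at $m$ fixed times. The last of these times is the *duration*.

**Lemma 7.** *An $m$-bit reader of size at most $cP$ and duration less than $T$, for a small enough $c$, gives a network of size at most $P$ that shatters $\lfloor cP\rfloor m$ inputs.*

*Proof.* Replace the data synapse by $\lfloor cP\rfloor$ parallel synapses with separate channels, and add an output latch. In input $(k,b)$, only the $k$-th data channel carries the data signal, and the latch samples at the $b$-th reading time. The $k$-th weight controls the labels of the inputs $(k,1),\dots,(k,m)$ and of no others. Now apply Lemma 6. □

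A *word of length $\ell$* is a polynomial $f(z)=\sum_{j<\ell}f_jz^j$ with coefficients in $\{0,\pm1\}$. To *play* a polynomial $f$ with sign $\sigma$ and gain $\gamma$, ending at time $e$, means to send the current $\sigma\gamma f_j$ at time $e-j$ for every $j$. This adds $\sigma\gamma f(\beta)\beta^{-e}$ to the charge of the receiving integrator.

Given a latch $y$ and a prescribed sequence $\chi(t)\in\{0,\pm1\}$, two AND gates and binary clocks deliver the current $\gamma(2y(t-2)-1)\chi(t)$. We identify spikes with the sign $+1$ and non-spikes with $-1$. A sign sampled at time $t$ can thus play any word of length $t'-t-2$ ending at the next sampling time $t'$. Each distinct gain costs size $O(1)$.

**Lemma 8.** *Let $t_1<\dots<t_{B+1}$ have spacing $\Delta\ge3$. Let $f_b$ be words of length $\Delta-2$ and $\gamma_b$ gains such that the numbers $a_b=\gamma_bf_b(\beta)\beta^{-t_{b+1}}$, $b\in[B]$, are halving. Suppose that an integrator has charge $\sum_b\sigma_ba_b+\varepsilon$ at time $t_1$, where $\sigma_b=\pm1$ and $|\varepsilon|<a_B$.*

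*Let a latch sample the integrator at each $t_b$, $b\in[B]$, and play $f_b$ back to it with gain $-\gamma_b$, ending at $t_{b+1}$. If no other current arrives, the sampled signs are $\sigma_1,\dots,\sigma_B$ and the final charge is $\varepsilon$.*

*Proof.* We have $a_b\ge\sum_{b'>b}a_{b'}+a_B$. So once the first $b-1$ terms are removed, the charge has sign $\sigma_b$. The $b$-th play then removes $\sigma_ba_b$. □

We call this procedure a *burst*.

### C.2 Words with Many Magnitudes

Let $1/2\le\beta<1$. Call a positive sequence *sparse* if each term is at most $2^{-13}$ times the preceding one. Since $\beta^{-\tau}\le4$,

$$(c_b)\text{ sparse and }\Delta\le6\tau\quad\Longrightarrow\quad(c_b\beta^{-b\Delta})\text{ halving}.\tag{6}$$

We use two published results on the Mahler measure $M(\beta)$ of an algebraic number.

- By Dobrowolski's theorem [6], if $\beta\neq0$ has degree $D$ and is not a root of unity, then $\log M(\beta)\ge c/\log^3(2D)$.
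- Let $H_\ell$ be the Shannon entropy of $\sum_{j<\ell}\pm\beta^j$ with independent uniform signs. By Breuillard and Varjú [4, Theorem 5], $\lim_\ell H_\ell/\ell\ge c\min\{1,\log M(\beta)\}$. By subadditivity, every ratio $H_\ell/\ell$ is at least this limit.

**Lemma 9.** *There is an absolute $c_0\in(0,1]$ such that, for every $\ell\ge1$, the values at $\beta$ of the words of length $\ell$ include a sparse sequence of length $q(\ell)=\lceil c_0\ell/\log^3(2\ell)\rceil$.*

*Proof.* Let $X=\{\sum_{j<\ell}x_j\beta^j:x_j\in\{0,1\}\}$. Either $|X|=2^\ell$, or $\beta$ is algebraic of degree less than $\ell$. In the second case the two results above apply, and $\log|X|\ge H_\ell$. In both cases $\log|X|\ge c\ell/\log^3(2\ell)$.

Take $2^j+1$ consecutive points of $X$, where $j=\lfloor\log(|X|-1)\rfloor$. Split them at the median into two runs that share the median, keep the run of smaller diameter, and repeat. The diameters form a halving sequence of $j+1\ge\log|X|$ values of words. Keep every thirteenth term. □

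**Lemma 10.** *For integers $r,\ell\ge1$, there is a sparse sequence of length $Q=\lceil q(r\ell)/30\rceil$ whose terms have the form $F(\beta)f(\beta)$. Here $f$ is a word of length $\ell$, and $F$ belongs to a set of at most $r$ words of length $r\ell$.*

*Proof.* Let $E$ and $E'$ be the sets of integers $\lfloor\log x\rfloor$, as $x$ runs over the sequences of Lemma 9 for $\ell$ and for $r\ell$. Then $|E'|=q(r\ell)\le rq(\ell)=r|E|$.

For any finite $U\subset\mathbb Z$ we have $\sum_{e\in E'}|(e+E)\cap U|\le|E||U|$. So if $|U|<|E'|/2$, some translate $e+E$ with $e\in E'$ has more than $|E|/2$ points outside $U$. Choosing greedily, at most $r$ translates cover a set $U$ with $|U|\ge|E'|/2$.

For each $u\in U$, some product of the required form lies in $[2^u,2^{u+2})$. Keep the products for every fifteenth element of $U$, in decreasing order. □

### C.3 A Reader with a Delay Line

**Lemma 11.** *Let $1/2\le\beta<1$, and let $r,\ell,R$ be positive integers with $r\ell\le\min\{\tau,T\}$. There is a reader with at least $cRr^2\ell/L^3$ bits, size $O(r^2+RrL^6)$ and duration $O(Rr^2\ell^2L^2)$.*

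*Proof.* **The code.** Concatenate $r$ copies of the sequence of Lemma 10. Scale them by rapidly decreasing factors $\gamma_1,\dots,\gamma_r>0$, so that the result $c_1,\dots,c_B$ is sparse, where $B=rQ$. We call the copies *groups*. Thus

$$c_b=\gamma_{j(b)}F_b(\beta)f_b(\beta),$$

where $j(b)$ is the group of $b$. The factor $\gamma_{j(b)}F_b(\beta)$ takes at most $r^2$ values.

Put $\Delta=\ell+2$, so that $2r\Delta\le6\tau$. By Eq. (6), the numbers $a_b=c_b\beta^{-(b+1)\Delta}$ are halving. Put $\kappa=2a_1/a_B$. Given $R$ blocks of signs $\sigma_{\rho,b}$, with $0\le\rho<R$ and $b\in[B]$, define

$$w_\rho=\sum_{\rho\le\rho'<R}\kappa^{-\rho'}\sum_{b}\sigma_{\rho',b}\,a_b .$$

The data weight is $w_0$. The numbers $\kappa^{-\rho}a_b$ are halving in lexicographic order, so $|\kappa^\rho w_{\rho+1}|<a_B$.

**The schedule.** Let $H=(B+2r)\Delta+D$, where $D=O(L^2)$ is a latency specified below. Phase $p\ge0$ is the window $(pH,(p+1)H]$. The data synapse feeds one integrator, the *register*. The register will display $\sigma_{\rho,b}$ at time $2\rho H+b\Delta$.

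**The delay line.** There are stages $x=0,\dots,2R-1$, each with $2r$ latches called *lanes*. Bit $b$ belongs to lane $b\bmod2r$. Stage $x$ is *active* in the phases $p=2\rho+x$ with $0\le\rho<R$, and the clocks silence its outputs in all other phases. In an active phase, the lane of $b$ samples at time $pH+b\Delta$. We arrange that it obtains $\sigma_{\rho,b}$.

The lanes of stage 0 sample the register. Each lane of a stage $x\ge1$ samples an integrator of its own. Let $b_1<b_2<\cdots$ be the bits of this lane. There are at most $Q\le q(r\ell)$ of them. By Lemma 9, choose words $G_1,G_2,\dots$ of length $r\ell$ with sparse values.

In phase $p-1$, the same lane of stage $x-1$ plays $G_h$ to this integrator, with sign $\sigma_{\rho,b_h}$ and gain $1$, ending at $(p-1)H+(b_h+2r)\Delta$. The charge, initially zero, becomes

$$\sum_h\sigma_{\rho,b_h}\,\beta^{H}G_h(\beta)\,\beta^{-pH-(b_h+2r)\Delta}.$$

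In phase $p$, the lane performs a burst with spacing $2r\Delta$, words $G_h$ and the single gain $\beta^H$. By Eq. (6) and Lemma 8, it recovers the signs and returns the charge to zero. Writing and reading occur in phases of opposite parity, so they never overlap. The delay line has size $O(Rr)$.

**The replay.** In an active phase $p$, the odd stage $x=2y-1$ also plays $F_bf_b$ to the register for every $b$. It uses the sign held in the lane of $b$ and the gain $-\zeta_y\gamma_{j(b)}$, and ends at time $pH+(b+2r)\Delta+D$. The constant $\zeta_y$ is chosen below.

We check that this costs size $O(rL^6)$ per stage. The polynomial $F_bf_b$ has at most $r\ell+\ell-1\le2r\Delta-1$ coefficients, each an integer of absolute value at most $\ell$. Clocks supply them in binary, one per step, while the lane holds bit $b$. At each step we need, for each group, the sum of the signed coefficients of its currently held bits.

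The held bits are among $2r$ consecutive indices. They meet at most $z=\lceil2r/Q\rceil+1=O(L^3)$ consecutive groups, and hence at most one group in each residue class modulo $z$. Use one tree of $O(L)$-bit adders for each residue class, with the coefficients of other classes set to zero by the clocks. Route its output to the current group by AND gates with clocks.

This is a Boolean circuit with $O(rL^4)$ gates of fan-in two and depth $O(L^2)$. Inserting delay gates makes it accept a new input at every step, with a fixed latency $O(L^2)$ and size $O(rL^6)$. This latency determines $D$. For group $j$, the output bits in two's complement reach the register with weights $-\zeta_y\gamma_j$ times their signed place values.

**The register.** Put $A=\kappa\beta^{-2H}$. We show by induction that the charge of the register at time $2\rho H+\Delta$ is

$$A^\rho w_\rho=\beta^{-2\rho H}\Big(\sum_b\sigma_{\rho,b}a_b+\kappa^\rho w_{\rho+1}\Big).\tag{7}$$

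For $\rho=0$, a data pulse of height $\beta$ at time $1$ gives Eq. (7).

Suppose Eq. (7) holds for $\rho$. In phase $2\rho$, a separate latch performs a burst on the register, with spacing $\Delta$, words $f_b$ and gains $\gamma_{j(b)}F_b(\beta)$. The same circuitry, of size $O(r^2)$, serves every $\rho$. By Lemma 8 the register displays block $\rho$, which enters stage 0, and it retains the charge $A^\rho w_{\rho+1}$.

Now let $\rho\ge1$, and suppose all earlier blocks were displayed correctly. The register enters phase $2\rho-1$ with charge $A^{\rho-1}w_\rho$. A data pulse of height $(A^\rho-A^{\rho-1})\beta^{2\rho H}$ at time $2\rho H$ adds $(A^\rho-A^{\rho-1})w_0$.

In this phase the active stages are $2y-1$ for $1\le y\le\rho$, and stage $2y-1$ holds block $\rho-y$. Choose

$$\zeta_y=(1-1/A)\,\kappa^y\,\beta^{-H+(2r-1)\Delta+D},$$

which does not depend on $\rho$. Then bit $b$ of that stage adds

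$$-\sigma_{\rho-y,b}\,\zeta_y\,c_b\,\beta^{-(2\rho-1)H-(b+2r)\Delta-D}=-(A^\rho-A^{\rho-1})\,\kappa^{-(\rho-y)}\sigma_{\rho-y,b}\,a_b .$$

These terms sum to $-(A^\rho-A^{\rho-1})(w_0-w_\rho)$. The charge becomes $A^\rho w_\rho$, which is Eq. (7).

Only the data weight depends on the signs. The reader has $RB\ge cRr^2\ell/L^3$ bits. Since $r\le B\le r^2\ell$, its duration is at most $2RH=O(Rr^2\ell^2L^2)$. □

**Finishing the proof of Theorem 5.** By Lemma 7, it suffices to give readers.

(a) Let $m'=\lfloor c\min\{P,T\}\rfloor$, and let the data weight be $w=\sum_{j\le m'}x_j2^{-j}$ with $x_j\in\{0,1\}$. A gate receives $w$ at every step, $-2^{-j}$ from the $j$-th of $m'$ latches, and $-2^{-j}$ from a clock that pulses at time $2j$. The $j$-th latch samples this gate at time $2j$ only. By induction, the current at that time is $\sum_{j'\ge j}x_{j'}2^{-j'}-2^{-j}$, so the gate outputs $x_j$. Only gates are used, so this covers both resets.

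(b) Use one burst with $f_b=1$, $\gamma_b=1$ and $\Delta=\max\{3,\lceil1/\log\beta\rceil\}$. The charge is loaded by a single data spike at time $1$. This reads $\lfloor(T-1)/\Delta\rfloor$ bits at constant size. If that number is zero, (a) gives the claim.

(c) Let $K=\lfloor c\min\{P,T\}\rfloor$ and $\ell=\lfloor\min\{\tau,\sqrt{T/(4K)}\}\rfloor$. Concatenate $K$ scaled copies of the sequence of Lemma 9 into a sparse sequence. Use one burst with $\Delta=\ell+2$, loaded as in (b). By Eq. (6) it reads $Kq(\ell)$ bits, with size $O(K)$ and duration at most $3K\ell^2<T$. Finally, $K\ell\ge c\min\{T,\sqrt{PT},P\tau\}$.

(d) Let $C_1$ be a large constant, $P_1=P/(C_1L^6)$ and $T_1=T/(C_1L^2)$. If $T\le P$, use (a). If $P_1<1$, then $P^{1/4}=O(L^{3/2})$, and (c) suffices. Otherwise

$$\lambda=\min\big\{\tau,\ T_1/P_1,\ \sqrt{T_1}/P_1^{1/4}\big\}\ge1 .$$

Apply Lemma 11 with

$$r=\big\lfloor\min\{\lambda,\sqrt{P_1}\}\big\rfloor,\qquad \ell=\lfloor\lambda/r\rfloor,\qquad R=\lfloor P_1/r\rfloor .$$

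Then $Rr\in[P_1/2,P_1]$, $r\ell\in[\lambda/2,\lambda]$ and $\ell\le2\max\{1,\lambda/\sqrt{P_1}\}$. The size is $O(P_1L^6)=O(P/C_1)$. The duration is

$$O\big(L^2\max\{P_1\lambda,\sqrt{P_1}\,\lambda^2\}\big)=O(L^2T_1)=O(T/C_1).$$

Both meet the requirements of Lemma 7 when $C_1$ is large. The number of bits is at least

$$\frac{cP_1\lambda}{L^3}=\frac{c}{L^3}\min\big\{P_1\tau,\ T_1,\ P_1^{3/4}\sqrt{T_1}\big\}\ge\frac{c'}{L^9}\min\big\{P\tau,\ T,\ P^{3/4}\sqrt T\big\}.\qquad\square$$

## D Full Proofs of Theorem 1 and Theorem 2

**Upper bounds.** Round $T$ up to a power of two. If $n$ inputs are shattered, then $n\le\log\Pi(n)$. Eq. (3) gives $\Lambda=O(L)$ and $n=O(PTL)$ for all leaks and both resets.

Under the hard reset, Eq. (4) and Theorem 3(c) give $n=O(PNL^2)$. Together with $N\le P$, this proves the upper bounds of Theorem 2.

Under the soft reset, Eq. (4) and Theorem 3(b) give $n=O(P^2\tau L^4)$ in case (i). With $\tau=1$, they give $n=O(P^2L^4)$ in case (ii).

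It remains to prove $n=O(P^{7/4}\sqrt T\,L^4)$ for leaks in $[0,1]$. If $T<\sqrt P$, this follows from $n=O(PTL)$. Otherwise let $k$ be the largest power of two with $k\le T/\sqrt P$. Theorem 3(a) gives $G(k)\le CL^2P\sqrt k$ and $\max_ig_i(k)\le CL^2\sqrt{Pk}$. Eq. (5) then gives

$$n\le CL^4P\Big(P\sqrt k+T\sqrt{P/k}\Big)=O\big(P^{7/4}\sqrt T\,L^4\big).$$

**Lower bounds.** Theorem 5(a) proves the lower bounds of Theorem 2 and Theorem 1(ii). It also covers Theorem 1(i) for $\beta<1/2$, where $\Phi\le2\min\{T,P\}$. Theorem 5(d) covers the rest of (i), and Theorem 5(b) gives (iii). For (iv), apply (i) with $\beta=1-1/T$. □
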